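# Over-training with Mixup Makes Wide Tanh-Type Random Feature Models Diverge on Every Non-degenerate Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Guo and Mao observed that Mixup-trained networks deteriorate under long training, and they supported this with an upper bound on the risk of random feature regression. We prove that in wide models of this kind the deterioration is unavoidable and unbounded.

We consider tanh-type random features with bounded hidden weights, trained by gradient flow with $\mathrm{Beta}(\alpha,\alpha)$ mixing. The training set is any fixed set of at least three examples with no three inputs collinear. Its labels need only be non-affine (squared loss) or include two classes (cross-entropy). With high probability for large width $m$, the outputs near each training input have mean size at least $\min\{t^c,\exp(m^c)\}$ at all large times $t$. The test risk obeys the same bound if, near one training input, the test density and the class probabilities are bounded below. Without Mixup the risk is $O(1)$ or $O(\log t)$. At infinite width, if sufficiently close examples already meet the label condition, the outputs exceed $t^{1/2-\eta}$ on all but a fraction $\eta$ of the input ball. The exponent $1/2$ is optimal.

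## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples. Liu et al. (2023) found that its benefit can be temporary: test error first falls and then rises, while empirical risk minimization (ERM) usually shows no such rise. They attributed this to label noise in the synthetic data. For random feature regression with a fixed mixing coefficient, they derived a U-shaped upper bound on the risk.

A rising upper bound does not show that the risk rises. The analysis also leaves out cross-entropy, and it does not say which training sets are affected or how large the damage can be. We answer these questions for wide random feature models with tanh-type activations and the usual Beta mixing law. Under the assumptions of Section 3, we prove the following.

- **Every non-degenerate training set is affected.** For both losses, the outputs grow polynomially in training time, up to a level that is stretched-exponential in the width (Theorem 4.1). So does the test risk, if the test distribution is regular near one training input.
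- **The growth can be nearly maximal, nearly everywhere.** At infinite width, on large samples from a regular distribution, the risk is at least $t^{1-\eta}$ for non-affine regression and $t^{1/2-\eta}$ for classification. The upper bounds are $O(t)$ and $O(t^{1/2})$ (Theorem 4.2 and Corollary 4.1).
- **The cause is the objective.** The proofs use only that the loss is bounded, the gradient is small and the norm is controlled. They also cover vanishing weight decay, and regularized global minimizers with bounded hidden weights that are trained.

The mechanism does not need the label noise to be large. In regression, the synthetic labels have a corner at each training input, because no single gradient matches their slopes along all the chords leaving it. In classification, the target logit is infinite there. An analytic model keeps reducing this mismatch with polynomials of growing degree, and these are exponentially large off the chords.

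Our results concern long times and large widths for a fixed training set. We do not estimate when the divergence begins, and we make no claim about deep ReLU networks.

## 2 Related Work

**Benefits and Failures of Mixup.** Carratino et al. (2022) and Zhang et al. (2021) interpret Mixup as a regularizer, and Oh and Yun (2023) prove a benefit for linear classifiers. Zou et al. (2023) show, in a feature learning model, that the benefit comes mostly from early training. Guo et al. (2019) identify manifold intrusion. Chidambaram et al. (2022) construct datasets on which the Mixup minimizer misclassifies training points. Morisset et al. (2026) compute high-dimensional asymptotics for random feature regression with augmentation. The closest work is Liu et al. (2023). We know of no earlier lower bound on the risk of over-trained Mixup that holds for arbitrary non-degenerate training sets.

**Catastrophic Overfitting and the Runge Phenomenon.** Kernel interpolation can be inconsistent (Haas et al., 2023), and for very smooth kernels its risk can be unbounded (Mallinar et al., 2022; Cheng et al., 2024; Medvedev et al., 2024). Those results take noisy labels and a growing sample. Here the sample is fixed, and in regression it may be noiseless.

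Our effect is a relative of the Runge phenomenon; see Platte and Driscoll (2005) and Wein and Wojtowytsch (2026). It rests on the classical fact that polynomials of degree $N$ resolve scale $N^{-2}$ at an endpoint but only $N^{-1}$ in the interior. The same gap underlies the instability theorem of Platte et al. (2011).

**Borrowed Tools.** Extracting monomials by differentiating a neuron in its weights is a standard device (Leshno et al., 1993; Mhaskar, 1996). We also use a sampling inequality of Madych and Nelson (1992), propagation of smallness (Vessella, 1999; Apraiz et al., 2014), and the leave-one-out approach to least singular values (Rudelson and Vershynin, 2008). Our test polynomials combine Jackson-type kernels with the classical sign-change argument for orthogonal polynomials.

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a closed ball, with $d\ge2$. The training set $S=\{(x_i,y_i)\}_{i=1}^n$ has $n\ge3$ distinct inputs in the interior of $\mathcal X$, no three of them collinear. We treat two tasks together.

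- In **regression**, $y_i\in\mathbb R$ and $\ell(u,y)=\frac12(u-y)^2$. We put $|u|_*=|u|$.
- In **classification**, $y_i$ is a class, identified with its one-hot vector, and $\ell(u,y)=-\sum_k y_k\log\mathrm{softmax}(u)_k$. We put $|u|_*=\max_k u_k-\min_k u_k$.

**Definition 3.1.** A subset of $S$ is *non-degenerate* if no affine function matches its labels (regression), or if it contains two classes (classification). The smallest diameter of the inputs of such a subset is denoted by $h(S)$.

Fix $\alpha>0$. The Mixup loss is
$$L(f)=\frac1{n^2}\sum_{i,j}\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\alpha)}\,\ell\big(f((1-\lambda)x_i+\lambda x_j),\,(1-\lambda)y_i+\lambda y_j\big).$$

The test risk is $R(f)=\mathbb E\,\ell(f(X),Y)$, where $X\in\mathcal X$ and $\mathbb E|Y|^2<\infty$. The test distribution is *regular on a ball $B$* if $X$ has a density bounded below by a positive constant on $B$. In classification we require the same of every conditional class probability. In both tasks, regularity bounds $R(f)$ below by a positive multiple of $\int_B|f|_*$, minus a constant.

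**The model.** The activation $\sigma$ is *tanh-type* if it is real analytic on $\mathbb R$ and its Taylor coefficients $\sigma_k$ at zero satisfy
$$\max(|\sigma_k|,|\sigma_{k+1}|)\ge c^k\quad\text{for some }c>0\text{ and all large }k.$$
For tanh, $|\sigma_{2j-1}|=2(4^j-1)\zeta(2j)/\pi^{2j}$. Hence tanh, sigmoid, softplus and SiLU are all tanh-type.

For $\omega=(w,b)$, let $\phi_\omega(x)=\sigma(\langle w,x\rangle+b)$. The weight law $\pi$ is supported on a cube $\Omega\subset\mathbb R^{d+1}$ centered at zero, where its density is bounded above and below by positive constants. Let $\pi_m$ be the empirical law of independent draws $\omega_1,\dots,\omega_m$, and let $\pi_\infty=\pi$. The random feature model and its gradient flow are
$$f_\theta=\int\theta(\omega)\phi_\omega\,d\pi_m(\omega),\qquad \dot\theta_t=-\nabla_\theta L(f_{\theta_t})\ \text{ in }L^2(\pi_m),\qquad\theta_0=0.$$
We write $f_t=f_{\theta_t}$. In classification, $\theta$ has one coordinate per class.

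More generally, a *network* is a function $f=\int\phi_\omega\,d\mu(\omega)$, with norm $\|f\|=\|\mu\|_{\rm TV}$. For finite $m$, the measure $\mu$ is supported on the sampled weights. For $m=\infty$, it is any finite signed or vector measure on $\Omega$. Note that $\|f_\theta\|\le\|\theta\|$.

The *residual measure* $\nu_f$ is defined by
$$\int\psi\,d\nu_f=\mathbb E\big[\psi(\tilde x)\,\nabla_u\ell(f(\tilde x),\tilde y)\big],$$
where $(\tilde x,\tilde y)$ is a random Mixup example. For any measure $\nu$, put $G_\nu(\omega)=\int\phi_\omega\,d\nu$. Then $G_{\nu_f}$ is the gradient of $L$ with respect to $\theta$.

**Definition 3.2.** Let $K=1+L(0)$. A network $f$ is *$T$-stationary* if
$$L(f)\le L(0),\qquad\|f\|\le KT,\qquad\|G_{\nu_f}\|_{L^2(\pi_m)}\le K/T.$$

**Lemma 3.1.** *The following networks are $T$-stationary:*

1. *the gradient flow at time $t=T^2$;*
2. *the minimizer of $L(f_\theta)+\|\theta\|^2/T^2$;*
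3. *for $m=\infty$, any minimizer of $L(f)+\|f\|/T$ over all networks.*

In the third case the hidden weights are optimized too, subject to staying in $\Omega$.

"With high probability" means with probability tending to one as $m\to\infty$, with everything else fixed. For $m=\infty$ such statements hold surely. We set $\Lambda_m=m^{1/(d+1)}/\log m$ and $\Lambda_\infty=\infty$.

Constants $c,C$ depend only on the model $(d,\mathcal X,\sigma,\pi)$. Constants $c_S,C_S$ may also depend on $S$, $\alpha$, the test distribution and the fixed parameters of a statement. No constant depends on $m$, $T$, $t$ or $f$.

## 4 Main Results

### 4.1 Over-training on an Arbitrary Training Set

**Theorem 4.1 (Divergence).** *Let $S$ be non-degenerate, let $B\subset\mathcal X$ be a ball centered at a training input, and let $\gamma=\frac{d-1}{2d(d+1)}$. With high probability, the following hold.*

*(a) Every $T$-stationary network with $T\ge C_S$ satisfies*
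$$\int_B|f|_*\ \ge\ \min\{T^{c_S},\,\exp(m^\gamma)\}.$$

*(b) For finite $m$, every stationary point of the Mixup loss satisfies $\int_B|f|_*\ge\exp(m^\gamma)$.*

*If the test distribution is regular on $B$, both bounds also hold for $R(f)$.*

**Remark 4.1.** At infinite width, $R(f_t)\ge t^{c_S}$ for *all* large $t$. Any early gain is lost, and no later descent restores it. Part (b) gives the same conclusion for width: the risk of the fully trained model tends to infinity as features are added.

ERM behaves very differently on the same data.

**Proposition 4.1.** *With high probability, gradient flow on the unmixed training loss satisfies, for all $t\ge2$, $R\le C_S$ in regression and $R\le C_S\log t$ in classification.*

### 4.2 The Rate and Extent of the Divergence

Every $T$-stationary network satisfies $|f|_*\le C_ST$ on $\mathcal X$. This trivial bound is nearly attained.

**Theorem 4.2 (Nearly Maximal Growth).** *For every $\eta\in(0,\frac12)$ there is $h_0>0$, depending only on $\eta$ and the model, with the following property. Let $S$ be non-degenerate with $h(S)\le h_0$. With high probability, every $T$-stationary network with $C_S\le T\le e^{\Lambda_m}$ satisfies*
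$$|f(x)|_*\ge T^{1-\eta}$$
*on all but a fraction $\eta$ of the volume of $\mathcal X$.*

**Corollary 4.1.** *Let $m=\infty$ and $\eta>0$. Let $S$ consist of the first $n$ of a sequence of independent draws from a test distribution that is regular on $\mathcal X$. In regression, assume that $Y$ is not almost surely an affine function of $X$. Almost surely, for all large $n$ and all $t\ge C_S$,*
$$t^{1-\eta}\le R(f_t)\le C_S\,t\quad\text{(regression)},$$
$$t^{1/2-\eta}\le R(f_t)\le C_S\,t^{1/2}\quad\text{(classification)}.$$

**Remark 4.2.** In classification, a single close pair of examples with different labels is enough for Theorem 4.2. The over-trained binary classifier then reports probabilities extremely close to $0$ or $1$ on most of the input space.

## 5 Theoretical Explanation

### 5.1 Mixup Labels Cannot Be Matched at the Training Inputs

For $i\ne j$, parametrize the *chord* $(i,j)$ by $x(\lambda)=x_i+\lambda(x_j-x_i)$. Let $\mathrm{sig}$ be the logistic function. Define a scalar score $g$ and a scalar residual $\rho$ by
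$$\begin{aligned}
&g=f,&&\rho(u,\lambda)=u-y_i-\lambda(y_j-y_i)&&\text{(regression)},\\
&g=f_{y_j}-f_{y_i},&&\rho(u,\lambda)=\mathrm{sig}(u)-\lambda&&\text{(classification)}.
\end{aligned}$$
Put $F(\lambda)=g(x(\lambda))$. Note that $|g|\le|f|_*$ and $\|g\|\le2\|f\|$.

In regression, let $I$ index a non-degenerate subset and let $i\in I$. The vector $(y_j-y_i)_{j\in I}$ lies outside the subspace $\{(\langle v,x_j-x_i\rangle)_{j\in I}:v\in\mathbb R^d\}$. Choose $\kappa\in(0,1]$ smaller than its sup-norm distance to that subspace, for all such $I$ and $i$. Call a chord *active* for $f$ if
$$|F'(0)-(y_j-y_i)|\ge\kappa.$$
In classification, call a chord active if $y_i\ne y_j$, and set $\kappa=1$.

Taking $v=\nabla f(x_i)$ in regression, we obtain the basic obstruction in both tasks:

> For every network, every point of a non-degenerate subset starts an active chord within that subset.

**Remark 5.1.** The obstruction does not require chords to cross each other or to pass through another class. In regression it persists when the non-affine part of the labels, and hence the label noise, is scaled down by any positive factor.

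### 5.2 A Small Gradient Separates the Chords

First, a small gradient forces the residual to have small moments.

**Lemma 5.1.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and the model, such that the following holds with high probability. Let $1\le\Lambda\le\Lambda_m$, and let $\nu$ be a signed measure on $\mathcal X$ with $\|\nu\|_{\rm TV}\le M$ and $\|G_\nu\|_{L^2(\pi_m)}\le Me^{-\Lambda}$. Then for every multi-index $\beta$,*
$$\Big|\int x^\beta\,d\nu\Big|\le C_\varepsilon^{|\beta|+1}M e^{-(1-\varepsilon)\Lambda}.$$

Next we isolate the chord $(i,j)$. Let $\Pi(x)$ be the product of the squared distances from $x$ to all the other lines through two training inputs. This polynomial vanishes on every other chord and at every training input. It does not vanish identically on the chord $(i,j)$, because no three inputs are collinear. Let $W(\lambda)$ be $\Pi(x(\lambda))$ times the Beta density, and set
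$$M_k=\int_0^1\rho(F(\lambda),\lambda)\,\lambda^k\,W(\lambda)\,d\lambda.$$

**Lemma 5.2.** *On the event of Lemma 5.1, suppose that $L(f)\le L(0)$ and $\|G_{\nu_f}\|_{L^2(\pi_m)}\le Ke^{-\Lambda}$, with $1\le\Lambda\le\Lambda_m$. After enlarging $C_\varepsilon$, every active chord of length $h$ satisfies*
$$|M_k|\le C_S\,(C_\varepsilon/h)^k\,e^{-(1-\varepsilon)\Lambda}\qquad(k\ge0).$$

### 5.3 Small Moments Force Large Derivatives

The next lemma is the core of the argument.

**Lemma 5.3.** *Let $L(f)\le L(0)$, and consider an active chord. Let $\lambda_0\in(0,1]$, let $s\ge2$ and $J\ge\lambda_0^{-1/2}$ be integers, and put $N=s+1+(2s+1)(J-1)$. Then*
$$c_S\,J^{-C_S}C^{-s}\ \le\ J^{-2s}\Big(\sup_{[0,\lambda_0]}\frac{|F^{(s)}|}{s!}+\lambda_0^{-s}\,\mathbf 1_{\lambda_0<1}\Big)+C^N\max_{k\le N}|M_k|,\tag{1}$$
*with constants independent of $s$ and $J$.*

**Remark 5.2.** Here is how (1) yields the theorems. Let $\Lambda=\log T$. The moments are negligible up to a degree $N$ of order $\Lambda$, so (1) forces an $s$-th derivative of size about $(\Lambda^2/s)^s$ near $x_i$. But $x_i$ is an interior point of $B$. There, a network of norm $T$ has $s$-th derivative at most about $\Lambda^s\int_B|g|$. Taking $s$ to be a small multiple of $\Lambda$ gives $\int_B|g|\ge T^{c_S}$.

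For Theorem 4.2 we take $J=1$ on a short chord. The derivative then comes close to the largest value that the norm allows. An analytic function can do this only if it is large nearly everywhere.

## 6 Further Investigation

Throughout this section, $m=\infty$.

**Affine Labels.** In regression, the label condition is exactly the criterion for polynomial growth.

**Proposition 6.1.** *If the labels are affine, then $\|\theta_t\|=O(t^\varepsilon)$ for every $\varepsilon>0$.*

It follows that over-training damages signs as well as magnitudes. Let $a$ be a nonzero affine function, and let the labels $\xi_i$ satisfy $h(\{(x_i,\xi_i)\})\le h_0(\eta)$. Train two models, on the labels $a(x_i)+\xi_i$ and $a(x_i)-\xi_i$. The flow is linear in the labels. By Theorem 4.2 and Proposition 6.1, the two predictions eventually have opposite signs on a fraction $1-\eta$ of $\mathcal X$. So at each large time, one of them disagrees in sign with $a$ on at least a fraction $(1-\eta)/2$ of $\mathcal X$, however small the perturbation $\xi$ is.

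**Switching to ERM Too Late.** Liu et al. (2023) report that turning Mixup off helps less when it is done late. In our model the damage from a late switch is permanent.

**Proposition 6.2.** *In regression, let $S$ be non-degenerate and let the test distribution be regular near a training input. Run Mixup until time $t\ge C_S$, then run ERM gradient flow for any length of time. The resulting risk is at least $t^{c_S}$.*

**Gaussian Weights and Other Activations.** The divergence persists, with a weaker proved rate.

**Proposition 6.3.** *Replace the model assumptions by the following.*

- *The law $\pi$ is sub-Gaussian, with a density bounded below near zero.*
- *For all $k\ge0$ and $u\in\mathbb R$, $|\sigma^{(k)}(u)|\le C^{k+1}k!\,(1+|u|)$.*
- *For all large $k$, $\max(|\sigma_k|,|\sigma_{k+1}|)\ge c^k/k!$.*

*For $S$ and $B$ as in Theorem 4.1, $\int_B|f_t|_*\ge\exp((\log t)^{1/3})$ for all large $t$. The same holds for $R(f_t)$ if the test distribution is regular on $B$.*

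This covers Gaussian weights with tanh, erf or GELU. It also covers the Gaussian kernel, through cosine features.

**Two Hypotheses That Cannot Be Dropped.** The first is that $\lambda$ is random. For fixed $\lambda$, Mixup regression is a finite least-squares problem, so its flow stays bounded. Fixed and random mixing therefore differ qualitatively at long times.

The second is smoothness. Suppose that the chords meet only at their endpoints, as is generic for $d\ge3$. By a partition of unity, the regression labels extend to a compactly supported function that is smooth away from the training inputs. Near $x_i$ it can be taken to be $y_i$ plus a positively $1$-homogeneous function of $x-x_i$. Its Fourier transform is $O(|\xi|^{-d-1})$, so it belongs to $H^{(d+1)/2}$, the Hilbert space of the Laplace kernel. For that kernel the loss has a minimizer, and the flow stays bounded.

## 7 Concluding Remarks

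Liu et al. (2023) suggested that Mixup succeeds by solving its optimization problem only in part. For wide tanh-type random feature models, we have shown that stopping short is necessary. On every non-degenerate training set, approaching stationarity drives the outputs to diverge, and with them the risk under any test distribution that is regular near a training input.

Three questions remain open here: when the divergence begins, what happens to the 0–1 error for general class labels, and what happens when the test inputs lie on a lower-dimensional manifold.

## References

- J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16, 2014.
- P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- L. Carratino, M. Cissé, R. Jenatton, J.-P. Vert. On Mixup regularization. *JMLR*, 2022.
- T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. arXiv:2402.01297, 2024.
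- M. Chidambaram, X. Wang, Y. Hu, C. Wu, R. Ge. Towards understanding the data dependency of Mixup-style training. *ICLR*, 2022.
- H. Guo, Y. Mao, R. Zhang. MixUp as locally linear out-of-manifold regularization. *AAAI*, 2019.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Z. Liu, Z. Wang, H. Guo, Y. Mao. Over-training with Mixup may hurt generalization. *ICLR*, 2023. arXiv:2303.01475.
- W. R. Madych, S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70, 1992.
- N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569, 2022.
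- M. Medvedev, G. Vardi, N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. arXiv:2409.03891, 2024.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 1996.
- L. Morisset, A. Durmus, A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.
- J. Oh, C. Yun. Provable benefit of Mixup for finding optimal decision boundaries. arXiv:2306.00267, 2023.
- R. B. Platte, T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43, 2005.
- R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* 53, 2011.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
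- S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.* 11, 1999.
- J. Wein, S. Wojtowytsch. The double descent and Runge phenomena in overparametrized polynomial interpolation. arXiv:2609.37657, 2026.
- H. Zhang, M. Cissé, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.
- L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, J. Zou. How does Mixup help with robustness and generalization? *ICLR*, 2021.
- D. Zou, Y. Cao, Y. Li, Q. Gu. The benefits of Mixup for feature learning. arXiv:2303.08433, 2023.

## A Omitted Definitions and Proofs

We use five known facts about a real polynomial $p$ of degree less than $r$ in $k$ variables. Their constants depend only on $k$. The first four are standard consequences of the inequalities of Chebyshev, Markov, Bernstein and Remez (Borwein and Erdélyi, 1995).

- **(P1)** The absolute values of the coefficients of $p$ sum to at most $C^r\sup_{[0,1]^k}|p|$.
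- **(P2)** Every ball $U$ contains a ball of relative radius $cr^{-2}$ on which $|p|\ge\frac12\sup_U|p|$. Hence $\sup_U|p|\le Cr^{2k}|U|^{-1}\int_U|p|$.
- **(P3)** For $k=1$, $|p^{(s)}(0)|\le(er)^s\sup_{[-1,1]}|p|$.
- **(P4)** For $k=1$ and any interval $I$, $|p|\ge C^{-r}\sup_I|p|$ outside a tenth of $I$.
- **(P5)** (Madych and Nelson, 1992.) There is an integer $\gamma_k$ with the following property. Divide a cube into $(\gamma_kr)^k$ equal subcubes and choose one point in each. The supremum of $|p|$ on the cube is at most $e^{2k\gamma_kr}$ times its maximum over the chosen points.

**Definition A.1.** A function $\psi$ is *$(A,M)$-analytic* on $U$ if $|\partial_v^k\psi|\le MA^kk!$ on $U$ for all $k\ge0$ and all unit vectors $v$.

Its Taylor polynomial of degree less than $r$ then has error at most $M(A\tau)^r$ at distance $\tau$, along segments in $U$.

Let $\mathcal X'$ be the $1$-neighborhood of $\mathcal X$. Since $\sigma$ is analytic and $\Omega$ is compact, there is a model constant $A\ge1$ such that:

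- every scalar network $g$ is $(A,C\|g\|)$-analytic on $\mathcal X'$;
- every $G_\nu$ is $(A,C\|\nu\|_{\rm TV})$-analytic on $\Omega$.

The next lemma is a known form of propagation of smallness. We include its proof because we need the dependence on $\delta$.

**Lemma A.1.** *Let $\psi$ be $(A,M)$-analytic on a ball or cube $U$, let $\Lambda\ge0$, and let $0<\delta\le\frac12$. If $|\psi|\le Me^{-\Lambda}$ on a set $E$ with $|E|\ge\delta|U|$, then*
$$\sup_U|\psi|\le CM\exp\big(-c\Lambda/\log(1/\delta)\big),$$
*where $c,C$ depend only on $A$ and $U$.*

*Proof.* Take $M=1$ and fix $x\in U$. By polar coordinates, some ray from $x$ meets $E$ in length at least $c\delta$. Cut the part of this ray in $U$ into at most $C$ equal intervals of length at most $1/(4A)$. The set $E$ fills a fraction $c\delta$ of one of them, say $I$. So for every $r$, there are $r$ points of $E\cap I$ spaced at least $c\delta|I|/r$ apart.

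Lagrange interpolation at these points gives, on $I$ and its neighbors,
$$|\psi|\le e^{-\Lambda}\sum_{j=0}^{r-1}\frac{(2r/(c\delta))^{r-1}}{j!\,(r-1-j)!}+2^{-r}\le e^{-\Lambda}(C/\delta)^r+2^{-r}.$$
Take $r=\lfloor\Lambda/\log(2C/\delta)\rfloor$. The bound becomes $2^{1-r}$, which also holds trivially if $r=0$.

Now repeat with a whole interval in place of $E\cap I$. Each repetition multiplies the exponent by a constant, and at most $C$ repetitions reach $x$. ∎

### A.1 Proof of Lemma 3.1

The loss is convex and nonnegative. Along the flow, $\|\nabla L\|$ is nonincreasing and $\int_0^t\|\nabla L\|^2\le L(0)$. Hence $\|\nabla L(f_t)\|^2\le L(0)/t$ and $\|\theta_t\|^2\le tL(0)$.

In case 2, comparison with zero gives $L(f_\theta)\le L(0)$ and $\|\theta\|\le T\sqrt{L(0)}$. The gradient of $L$ has norm $2\|\theta\|/T^2\le K/T$.

In case 3, comparison with zero gives $L(f)\le L(0)$ and $\|f\|\le TL(0)$. Adding a small multiple of one neuron shows that $|G_{\nu_f}(\omega)|\le1/T$ for every $\omega\in\Omega$. ∎

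### A.2 Proof of Lemma 5.1

Let $\delta_m=((\log m)^2/m)^{1/(d+1)}$ and $\delta_\infty=0$. We claim that, with high probability, every axis-parallel cube in $\Omega$ of side at least $\delta_m$ has $\pi_m$-mass at least $c$ times its volume.

For finite $m$, partition $\Omega$ into equal cells of side between $\delta_m/8$ and $\delta_m/4$. Each cell has expected count at least $c(\log m)^2$. By Chernoff's bound and a union bound, every cell receives at least half its expected count. This proves the claim. Note also that $\Lambda_m\delta_m\to0$.

Take $M=1$. Let $\tau>0$ be small, to be chosen in terms of $\varepsilon$, and put $r=\lceil\Lambda/\log(1/\tau)\rceil$. Then $\tau^r\le e^{-\Lambda}$. The Taylor polynomial
$$p(w,b)=\sum_{k<r}\sigma_k\int(\langle w,x\rangle+b)^k\,d\nu(x)$$
differs from $G_\nu$ by at most $C^re^{-\Lambda}$ on $[0,\tau]^{d+1}$.

Subdivide this cube as in (P5). The subcubes have side $c\tau/r$, which exceeds $\delta_m$ for large $m$, uniformly in $\Lambda\le\Lambda_m$. So each subcube contains a point where
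$$|G_\nu|\le C(r/\tau)^{(d+1)/2}e^{-\Lambda}.$$
By (P5) and (P1), every coefficient of $p$ of total degree $k$ is at most
$$C_1^r\,\tau^{-k-(d+1)/2}e^{-\Lambda}$$
in absolute value, where $C_1$ does not depend on $\tau$. Choose $\tau$ so that $\log C_1\le\varepsilon\log(1/\tau)$. Then $C_1^r\le C_1e^{\varepsilon\Lambda}$.

Given $\beta$, choose $k\in[|\beta|,|\beta|+C]$ with $|\sigma_k|\ge c^k$. If $k<r$, the coefficient of $w^\beta b^{k-|\beta|}$ is $\sigma_k\int x^\beta d\nu$ times a positive integer, and the required bound follows. If $k\ge r$, it follows from
$$\Big|\int x^\beta d\nu\Big|\le C^{|\beta|}\le C^{|\beta|}\tau^{-k}e^{-\Lambda}.\qquad∎$$

### A.3 Proof of Lemma 5.2

We have $\|\nu_f\|_{\rm TV}\le C_S$. In regression this follows from $L(f)\le L(0)$, and in classification the residuals are bounded. So Lemma 5.1 applies to each coordinate of $\nu_f$.

Consider the polynomial
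$$\Pi(x)\left(\frac{\langle x-x_i,\,x_j-x_i\rangle}{h^2}\right)^k.$$
Its degree is $k+\deg\Pi$, and the absolute values of its coefficients sum to at most $C_S(C/h)^k$. Only the pairs $(i,j)$ and $(j,i)$ contribute to its integral against $\nu_f$. They contribute equally, because the Beta law is symmetric. In regression the integral is $2M_k/n^2$, which proves the claim.

In classification, let $p=\mathrm{softmax}(f(x(\lambda)))$. The same argument bounds the $W$-weighted moments of
$$\Delta_j=p_{y_j}-\lambda\qquad\text{and}\qquad\Delta_i=p_{y_i}-(1-\lambda).$$
Since $\mathrm{sig}(F)=p_{y_j}/(p_{y_i}+p_{y_j})$, we have
$$0\le\rho(F,\lambda)-\Delta_j\le1-p_{y_i}-p_{y_j}=-(\Delta_i+\Delta_j).$$
Therefore
$$|M_k|\le\Big|\int\Delta_j\lambda^kW\Big|+\Big|\int(\Delta_i+\Delta_j)W\Big|.$$
We may assume $C_\varepsilon\ge\operatorname{diam}\mathcal X\ge h$, so both terms obey the required bound. ∎

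### A.4 Proof of Lemma 5.3

Put $\delta=J^{-2}\le\lambda_0$. Let $p$ be the Taylor polynomial of $F$ at zero of degree less than $s$.

**Step 1: the residual of $p$ is not small.** Define
$$\begin{aligned}
&u=p-y_i-\lambda(y_j-y_i),&&H=u'&&\text{(regression)},\\
&u=p-\log\tfrac{\lambda}{1-\lambda},&&H=\lambda(1-\lambda)u'=\lambda(1-\lambda)p'-1&&\text{(classification)}.
\end{aligned}$$
In both cases $H$ is a polynomial of degree at most $s$, with $|H(0)|\ge\kappa$, and $|u'|\ge|H|$ on $(0,1)$. So $(0,1)$ splits into at most $s+1$ intervals on which $u$ is strictly monotone.

By (P4), $|u'|\ge\kappa C^{-s}$ outside a tenth of $[0,\delta]$. For any $z>0$, the set where this holds and $|u|\le z$ has length at most $2(s+1)zC^s/\kappa$. After enlarging $C$, we conclude that $|u|\ge\kappa\delta C^{-s}$ outside two tenths of $[0,\delta]$.

In regression, $\rho(p,\lambda)=u$. In classification, $\rho(p,\lambda)$ has the sign of $u$. Since $|(\log\mathrm{sig}')'|\le1$, it also satisfies
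$$|\rho(p,\lambda)|\ge e^{-1}\lambda(1-\lambda)\min(1,|u|).$$
Discard the first and last tenth of $[0,\delta]$. In both tasks we obtain
$$|\rho(p(\lambda),\lambda)|\ge\kappa\delta^2C^{-s}\quad\text{outside four tenths of }[0,\delta].\tag{2}$$

**Step 2: a polynomial with the same sign.** Let $z$ range over the points of $(0,1)$ where $u$ changes sign. There are at most $s+1$ of them. Put
$$q(\lambda)=\pm\prod_z\frac{\lambda-z}{\max(\delta,z)},$$
with the sign chosen so that $uq\ge0$. Then $|q(\lambda)|\le\max(1,\lambda/\delta)^{s+1}$ on $[0,1]$.

On $[0,\delta]$, each factor has modulus at most one, and the negative logarithm of its modulus has mean at most $1+\log2<2$. Hence $|q|\ge e^{-20(s+1)}$ outside a tenth of $[0,\delta]$.

**Step 3: localization at the endpoint.** Write $\lambda=\sin^2\vartheta$ and define
$$E(\lambda)=\frac{\sin^2(J\vartheta)}{J^2\sin^2\vartheta}.$$
This is a polynomial in $\lambda$ of degree $J-1$. It satisfies $0\le E\le\min(1,\delta/\lambda)$ on $[0,1]$, and $E\ge2/5$ on $[0,\delta]$. Thus $Q=qE^{2s+1}$ has degree at most $N$, and
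$$|Q(\lambda)|\le\min(1,\delta/\lambda)^s\quad\text{on }[0,1].\tag{3}$$

The function $\rho(p,\lambda)Q$ is nonnegative. By (2) and Step 2, it is at least $\kappa\delta^2C^{-s}$ on half of $[0,\delta]$. The weight $W$ is a nonzero nonnegative polynomial times a Beta density. So any subset of $[0,\delta]$ of length $\delta/2$ has $W$-mass at least $c_S\delta^{C_S}$. Consequently,
$$\int_0^{\lambda_0}\rho(p,\lambda)\,Q\,W\,d\lambda\ \ge\ c_SJ^{-C_S}C^{-s}.\tag{4}$$

**Step 4: return to $F$.** The function $\rho$ is $1$-Lipschitz in its first argument, and $\lambda^s|Q|\le\delta^s$ by (3). Replacing $p$ by $F$ therefore changes the integral in (4) by at most
$$C_S\,\delta^s\sup_{[0,\lambda_0]}|F^{(s)}|/s!.$$
If $\lambda_0<1$, extending the integral to $[0,1]$ changes it by at most
$$(\delta/\lambda_0)^s\int_0^1|\rho(F,\lambda)|\,W\le C_S(\delta/\lambda_0)^s.$$
Finally, (3) and (P1) give
$$\Big|\int_0^1\rho(F,\lambda)\,Q\,W\Big|\le C^N\max_{k\le N}|M_k|.$$
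Together these estimates prove (1). ∎

### A.5 Proof of Theorem 4.1

Choose an active chord starting at the center of $B$. Let $g$ be its score, and put $V=1+\int_B|g|$.

**Step 1: a bound in terms of the gradient and the norm.** Suppose that $L(f)\le L(0)$ and
$$\|G_{\nu_f}\|_{L^2(\pi_m)}\le Ke^{-\Lambda},\qquad\|g\|\le2Ke^\Gamma,\qquad C_S\le\Lambda\le\min(\Gamma,\Lambda_m).$$
We claim that
$$V\ge\Gamma^{-C_S}\exp(c_S\Lambda^2/\Gamma).\tag{5}$$

Fix $\lambda_0<1$ such that $x([0,\lambda_0])$ lies in the concentric ball $\frac12B$. We will choose a small constant $c_1$, and then a much smaller constant $c_2$; both may depend on $S$. For $2\le s\le c_2\Lambda$, put $J=\lfloor c_1\Lambda/(3s)\rfloor$. Then
$$J\ge\max\big(\lambda_0^{-1/2},\,c_1\Lambda/(6s)\big),\qquad N\le c_1\Lambda.$$

By Lemma 5.2 with $\varepsilon=\frac12$, the last term of (1) is at most $C_Se^{-\Lambda/4}$ if $c_1$ is small. The left side of (1) is at least $e^{-\Lambda/8}$ if $c_2$ is small and $\Lambda$ is large. So the last term can be absorbed into the left side.

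To bound the derivative, let $r=\lceil2\Gamma\rceil>s$. Fix $\tau\le1/(2A)$ smaller than half the radius of $B$. For $x\in\frac12B$, let $p$ be the Taylor polynomial of $g$ at $x$ of degree less than $r$. On the ball of radius $\tau$ around $x$,
$$|g-p|\le C_Se^\Gamma2^{-r}\le C_S.$$
By (P2), $|p|\le C_Sr^{2d}V$ on that ball. Since $p$ and $g$ have the same derivatives of order $s$ at $x$, (P3) gives
$$\sup_{[0,\lambda_0]}\frac{|F^{(s)}|}{s!}+\lambda_0^{-s}\le\Big(\frac{C_S\Gamma}{s}\Big)^s\Gamma^{2d}\,V.$$
Substituting into (1) yields
$$\Gamma^{-C_S}\le\Big(\frac{C_S\,s\,\Gamma}{\Lambda^2}\Big)^sV,\tag{6}$$
with constants independent of $c_2$.

Take $c_2\le1/(eC_S)$ and $s=\lfloor c_2\Lambda^2/\Gamma\rfloor$, which is at most $c_2\Lambda$. If $s\ge2$, then (6) gives (5). If $s<2$, then (5) holds because $V\ge1$ and $\Gamma$ is large.

**Step 2: the case $\log T\le\Lambda_m$.** Apply (5) with $\Lambda=\Gamma=\log T$. This gives $\int_B|g|\ge T^{c_S}$ for $T\ge C_S$. It completes the proof when $m=\infty$.

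**Step 3: a norm comparison at finite width.** We show that, with high probability, every scalar network $g=\sum_j\mu_j\phi_{\omega_j}$ satisfies
$$\|g\|\le\exp(C_Sm^{1/d}\log m)\int_B|g|.\tag{7}$$

Let $k=\lceil dm^{1/d}\rceil$. The polynomials of degree at most $k$ form a space of dimension greater than $m$. For each $j$, choose such a polynomial $\psi_j$, with $\sup_B|\psi_j|=1$, that is orthogonal in $L^2(B)$ to all $\phi_{\omega_l}$ with $l\ne j$. Make this choice a measurable function of those $\omega_l$, so that $\psi_j$ is independent of $\omega_j$. Put $\nu_j=\psi_j\mathbf 1_B\,dx$.

By (P2), $\int\psi_j\,d\nu_j\ge c_Sk^{-2d}$. By (P1), the absolute values of the coefficients of $\psi_j$ sum to at most $C_S^k$. Hence some moment of $\nu_j$ of degree at most $k$ has modulus at least $C_S^{-k}$. Lemma 5.1, applied to $\pi_\infty$, now implies
$$\sup_\Omega|G_{\nu_j}|\ge C_S^{-k}.$$

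By Lemma A.1 with $\delta=m^{-2}$, the set where $|G_{\nu_j}|\le\exp(-C_Sk\log m)$ fills less than a fraction $m^{-2}$ of $\Omega$. So with probability at least $1-C/m$, every $\omega_j$ avoids its corresponding set. Finally,
$$|\mu_j|\,|G_{\nu_j}(\omega_j)|=\Big|\int_Bg\,\psi_j\Big|\le\int_B|g|.$$
Summing the resulting bounds on $|\mu_j|$ proves (7).

**Step 4: the remaining cases.** Suppose that $\log T>\Lambda_m$, or that $f$ is a stationary point. In the latter case $f$ minimizes the convex loss, so $L(f)\le L(0)$. In both cases the gradient hypothesis of Step 1 holds with $\Lambda=\Lambda_m$.

Either $\int_B|g|\ge e^{\Lambda_m}$, or (7) allows us to take $\Gamma=C_Sm^{1/d}\log m$ in (5). Either way,
$$\log V\ge c_S\,m^{2\gamma}/(\log m)^3$$
for large $m$, because $\frac2{d+1}-\frac1d=2\gamma$. This proves (a) and (b).

Regularity on $B$ gives $R(f)\ge c_S\int_B|f|_*-C_S$. The bounds above leave room to absorb these constants, which proves the statements about the risk. ∎

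### A.6 Proofs of Theorem 4.2 and Corollary 4.1

Choose an active chord of length $h\le h_0$, with score $g$. Suppose that $|g|<T^{1-\eta}$ on a fraction $\eta$ of $\mathcal X$. We derive a contradiction for large $T$.

The function $g$ is $(A,C_ST)$-analytic on $\mathcal X'$. Lemma A.1 gives
$$\sup_{\mathcal X'}|g|\le C_ST^{1-\chi},$$
where $\chi\in(0,1)$ depends only on $\eta$ and the model.

We transfer this bound to derivatives. Let $C_0\ge2$ be the one-variable constant in (P1), and put
$$\tau=\frac1{AC_0^2},\qquad r=\Big\lceil\frac{\chi\log T}{2\log C_0}\Big\rceil.$$
Then $(A\tau)^r\le T^{-\chi}$ and $C_0^r\le C_0T^{\chi/2}$.

For $x\in\mathcal X$ and a unit vector $v$, consider the Taylor polynomial of $z\mapsto g(x+\tau zv)$ of degree less than $r$. It is bounded by $C_ST^{1-\chi}$ on $[0,1]$. So (P1) gives
$$\frac{|\partial_v^sg(x)|}{s!}\le C_S\,\tau^{-s}\,T^{1-\chi/2}\tag{8}$$
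for $s<r$. For $s\ge r$, (8) follows from analyticity and $(A\tau)^s\le T^{-\chi}$.

Apply (1) with $J=\lambda_0=1$, so that $N=s+1$. Use (8), together with Lemma 5.2 for $\Lambda=\log T$ and $\varepsilon=\chi/8$. For all $s\ge2$ we obtain
$$c_S\le(C_1h)^s\,T^{1-\chi/2}+(C_1/h)^s\,T^{-1+\chi/8}.\tag{9}$$
Here $C_1>1$ depends only on $\eta$ and the model, and not on $S$. Set
$$h_0=C_1^{-16/\chi},\qquad s=\Big\lfloor\frac{(1-\chi/4)\log T}{\log(1/h)}\Big\rfloor.$$
Then $s\ge2$ for large $T$, and
$$C_1^s\le T^{\chi/16},\qquad hT^{1-\chi/4}\le h^{-s}\le T^{1-\chi/4}.$$
The right side of (9) is therefore at most $C_ST^{-\chi/16}$, which is impossible for large $T$. There are finitely many chords, so the threshold on $T$ does not depend on $f$. This proves Theorem 4.2.

For the corollary, the upper bounds follow from $|f_t|_*\le C_S\sqrt t$. Almost surely, no three inputs are collinear. The lower bounds then follow from Theorem 4.2, applied with a smaller $\eta$, once we know that $h(S)\to0$ almost surely.

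In classification, this holds because every ball eventually receives examples of two classes.

In regression, fix $h>0$ and cover the interior of $\mathcal X$ by countably many open balls in $\mathcal X$ of diameter at most $h$. If $Y$ were almost surely affine in $X$ on each ball, connectedness would make it affine on $\mathcal X$. So it is not affine on some ball. The first $d+1$ examples in that ball determine an affine function. Each later example there violates it with a fixed positive conditional probability, so eventually $h(S)\le h$. ∎

### A.7 Proof of Proposition 4.1

By Lemma 5.1 with $m=\infty$, a measure on $\mathcal X$ with $G_\nu=0$ has all moments zero, so it vanishes. Hence the infinite-width Gram matrix of $x_1,\dots,x_n$ is invertible. By the law of large numbers, its finite-width version has least eigenvalue at least $c_S$ with high probability. In regression, this bounds the ERM flow uniformly in time.

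In classification, it gives a parameter $\bar\theta$ of norm at most $C_S$ whose logit margin is at least one on every example. Let $\hat L$ be the unmixed loss. Fix $t\ge2$ and put $\theta^*=(\log t)\bar\theta$, so that $\hat L(\theta^*)\le C_S/t$. By convexity,
$$\frac{d}{dz}\|\theta_z-\theta^*\|^2\le2\hat L(\theta^*).$$
Integrating over $[0,t]$ gives $\|\theta_t\|\le C_S\log t$, and the risk bound follows. ∎

### A.8 Proof of Proposition 6.1

Let $a$ be the affine label function. The Mixup label at $\tilde x$ is then $a(\tilde x)$. Let $\mathcal K$ be the kernel operator on $L^2$ of the law of $\tilde x$. The residual at time $t$ is $-e^{-t\mathcal K}a$.

Write $\nu_t=\nu_{f_t}$ and
$$Z=\langle a,e^{-t\mathcal K}a\rangle=-\int a\,d\nu_t.$$
The spectral theorem gives
$$\|\nu_t\|_{\rm TV}^2\le\langle a,e^{-2t\mathcal K}a\rangle\le Z,\qquad\|G_{\nu_t}\|^2=\langle a,\mathcal Ke^{-2t\mathcal K}a\rangle\le Z/t.$$
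For $t\ge e^2$, apply Lemma 5.1 with $M=\sqrt Z$ and $\Lambda=\frac12\log t$. This gives $Z\le C_S\sqrt Z\,t^{-(1-\varepsilon)/2}$. Hence
$$\|\dot\theta_t\|=\|G_{\nu_t}\|\le C_St^{-1+\varepsilon/2},$$
and integration finishes the proof. ∎

### A.9 Proof of Proposition 6.2

We first show that $|f_t(x_i)|\le(\log t)^{C_S}$ for every $i$. Take a chord starting at $x_i$ and a small fixed $\lambda_0$. A Taylor polynomial $p$ of degree less than $r=\lceil\log t\rceil$ approximates $F$ within $C_S$ on $[0,\lambda_0]$. Since $L(f_t)\le L(0)$, the Beta-weighted $L^2$ norm of $p$ on this interval is at most $C_S$.

By (P2), $|p|$ is at least half its maximum on an interval of length $c_Sr^{-2}$. That interval has Beta mass at least $r^{-C_S}$. Hence $|p(0)|\le r^{C_S}$, as required.

The Gram matrix of the training inputs is invertible. So the subsequent ERM flow moves $\theta$ by at most
$$C_S\max_i|f_t(x_i)-y_i|\le(\log t)^{C_S}.$$
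This is negligible compared with $\int_B|f_t|\ge t^{c_S}$. ∎

### A.10 Proof of Proposition 6.3

We repeat Step 1 of Appendix A.5 with $\Lambda=\Gamma=\frac12\log t$. Lemma 5.3 is unchanged, since it uses only smoothness of $F$. Two other estimates change.

First, the proof of Lemma 5.1 uses $\pi$ only near zero. The weaker bound on $\sigma_k$ adds a factor $(|\beta|+C)!$ to its conclusion, and hence a factor $(k+C_S)!$ to Lemma 5.2. Put $\Lambda'=\Lambda/\log\Lambda$. The moment term in (1) can still be absorbed if we take $s\le c_2\Lambda'$ and $J=\lfloor c_1\Lambda'/(3s)\rfloor$.

Second, Cauchy–Schwarz and the sub-Gaussian moment bound give
$$|\partial_v^kg|\le C^{k+1}(k!)^{3/2}\,\|\theta_t\|\quad\text{on }\mathcal X.$$
So the Taylor approximation of degree less than $r=\lceil2\Lambda\rceil$ has error at most $C_S$ on a ball of radius $\tau=c_Sr^{-1/2}$. Facts (P2) and (P3) then give
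$$\sup_{[0,\lambda_0]}|F^{(s)}|\le(C_S\Lambda^{3/2})^s\,\Lambda^{C_S}\,V.$$

With these changes, (6) becomes
$$\Lambda^{-C_S}\le\Big(\frac{C_S\,s\,\Lambda^{3/2}}{\Lambda'^2}\Big)^sV.$$
Taking $s=\lfloor c_2\sqrt\Lambda/(\log\Lambda)^2\rfloor$ gives $\log V\ge c_S\sqrt\Lambda/(\log\Lambda)^2$. This exceeds $2(\log t)^{1/3}$ for large $t$, which proves both claims. ∎
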